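# Clearing Two-Layer Energy-Sharing Markets with Voltage Constraints: One Round Has Order-Optimal Worst-Case Communication at Fixed Elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer energy-sharing market can be cleared without iteration if every lower-layer market submits its entire best-response function. This paper asks how much of that communication an iterative method could save. We consider $N$ lower-layer markets with $n$ prosumers each, parameters in the ranges of the case study of Liu, Su, Wang and Liu, and an injection tolerance $\varepsilon$ per prosumer. For fixed price elasticity, even $N$, large $n$ and small $\varepsilon$, the worst-case cost of clearing is
$$\Theta\big(Nn\log(1+1/(n\sqrt\varepsilon))\big)\ \text{bits}.$$
One deterministic message from each market attains this cost. The lower bound allows randomization and unlimited rounds, and it applies even to finding a balanced, voltage-secure outcome on a radial AC feeder of depth two. For elasticity of order $1/n$ and $\varepsilon\le n^{-4}$, the cost is $\Theta(Nn\log(1/\varepsilon))$, so submitting every breakpoint is already order-optimal.

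## I. Introduction

Distributed energy resources have turned many consumers into prosumers, and energy-sharing markets let them trade with one another. In the architecture of Su et al. [2], each community forms a lower-layer energy-sharing market (L-ESM), and an upper-layer market (U-ESM) balances the communities. Liu, Su, Wang and Liu [1] added AC power flow and voltage limits. They summarized each L-ESM by a piecewise linear best-response function and used these functions to clear the market without iteration.

The price of this approach is that every community reports a whole function, although only one point of it is used. Iterative bidding and the alternating direction method of multipliers (ADMM) request a few values at a time. A well-designed iteration might therefore be expected to need far less information.

Related studies fall into three groups. The first designs coordination methods for power systems, including iterative bidding [2], non-iterative clearing [1], and voltage control with few bits [3]. These works give algorithms, and they do not bound what other algorithms could achieve.

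The second group studies the communication needed for allocation and optimization. Interaction can bring large savings in auctions [4] and in intersecting monotone curves [5]. On the negative side, Calsamiglia [6] showed that increasing returns can rule out finite-dimensional messages, and Nisan and Segal [7] related communication to supporting prices. Alistarh and Korhonen [8] reduced set disjointness to nonconvex optimization by placing bumps in the objectives. We use bumps too. However, general Lipschitz functions are not available here: every prosumer solves a convex problem with four bounded parameters, and every response is monotone.

The third group supplies tools. Ahmed, Cheung, Hatami and Sareen [9], extending Hatami, Hosseini and Lovett [10], proved that deciding whether a point lies above a line needs a constant fraction of the input bits, even with randomization. Braverman and Weinstein [11] converted such discrepancy bounds into information bounds, which add over independent copies [12]–[14].

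To our knowledge, no communication lower bound was known for two-layer clearing. This paper makes two contributions, both for the parameter ranges of Assumption 1.

1. **A lower bound for all iterative methods.** We realize prescribed small perturbations of a line as exact best-response functions. A voltage limit then forces neighboring L-ESMs to compare many points with many lines. For elasticity $a$, even $N$, large $n$ and small $\varepsilon/a$, clearing needs $\Omega(Nn\log(1+\sqrt{a/\varepsilon}/n))$ bits in the worst case.

2. **A matching non-iterative method.** We compress the best-response functions of [1]. The cost matches the lower bound for fixed $a$, and also for $a=\Theta(1/n)$ with $\varepsilon\le n^{-4}$. In the other regimes it matches up to logarithmic terms.

Section II states the model. Section III studies the best-response function. Section IV gives the algorithm and the main results. Section V constructs the hard instances, and Section VI concludes.

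## II. Market Description and Formulation

**Prosumers:** Prosumer $m$ has net load $D_m$ and generates $p_m\in[0,\bar p_m]$ at cost $c_mp_m^2/2+b_mp_m$. It buys $p_m^+\ge0$ from the utility at price $w^+$, sells $p_m^-\ge0$ at price $w^-$, and shares $x_m$. Its balance equation is $D_m+x_m+p_m^-=p_m+p_m^+$.

**L-ESMs:** Given a base price $w^0$, the sharing price is $w=w^0-a\sum_m x_m$. The equilibrium is the unique minimizer [2, Prop. 3] of
$$\sum_m\Big(\frac{c_m}{2}p_m^2+b_mp_m+w^+p_m^+-w^-p_m^--w^0x_m+\frac a2x_m^2\Big)+\frac a2\Big(\sum_mx_m\Big)^2 \tag{1}$$
under the prosumer constraints. Write $q_m=p_m-D_m$. We measure shared energy and injection per prosumer:
$$X=\frac1n\sum_mx_m,\qquad P=\frac1n\sum_mq_m .$$
As $w^0$ varies, these trace the best-response function $P=F(X)$.

**U-ESM:** Let $\mathcal P$ be the set of pairs $(P,\mathbf y)$ of injection vectors and network states that satisfy the power-flow equations and operating limits. The U-ESM solves
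$$\min\ f^{\rm goal}(P,\mathbf y)\quad\text{s.t.}\quad (P,\mathbf y)\in\mathcal P,\quad P_i=F_i(X_i)\ \ \forall i,\quad \sum_{i=1}^NX_i=0. \tag{2}$$
We take $\mathcal P$ compact and $f^{\rm goal}$ continuous; the objective in [1] is the network loss. Our hard instances use the exact AC branch-flow equations, as the revised version of [1] does. Their root bus is a substation held at 1 p.u., and it hosts no L-ESM.

**Assumption 1.** Each L-ESM has $n$ prosumers and the same elasticity $a\in(0,1/2]$. With energy in kWh and money in thousandths of a dollar,
$$w^-=50,\quad w^+=200,\quad c_m\in[\tfrac12,1],\quad b_m\in[10,50),\quad \bar p_m\in[0,40],\quad |D_m|\le40 .$$

We call such an L-ESM *admissible*. These ranges come from the case study of [1], where $a\in[2.5/n,5/n]$.

An *$\varepsilon$-clearing* is a triple $(\hat X,\hat P,\hat{\mathbf y})$ satisfying
$$(\hat P,\hat{\mathbf y})\in\mathcal P,\qquad |\hat P_i-F_i(\hat X_i)|\le\varepsilon\ \ \forall i,\qquad \sum_i\hat X_i=0,$$
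whose objective is at most the optimum of (2). Each L-ESM can recover a base price from $\hat X_i$. A *weak $\varepsilon$-clearing* drops the condition on the objective and relaxes the balance to $|\sum_i\hat X_i|\le\varepsilon N$.

In a *protocol*, each L-ESM knows its own prosumers, and all other data are public. The parties may use any number of rounds, unlimited computation, and finitely many public and private coins. Everyone sees every message. The *cost* is the worst-case total number of bits sent by the L-ESMs; messages from the U-ESM are free. On every feasible instance, the U-ESM must output a valid answer with probability at least $2/3$.

Implied constants are absolute unless stated otherwise. Throughout,
$$H_n(z)=n\log_2\big(1+\sqrt z/n\big),\qquad L=\lceil\log_2(1/a)\rceil .$$

## III. Structural Properties of the Best-Response Function

We first rewrite the four operating modes of [1, Lemma 1] in terms of $t=(w-w^-)/a$. Put $\Delta=(w^+-w^-)/a$ and
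$$\alpha_m=\frac{w^--b_m}{c_m}-D_m,\quad \beta_m=\frac{w^+-b_m}{c_m}-D_m,\quad \gamma_m=\bar p_m-D_m,\quad \theta_m=\frac a{c_m+a}.$$

**Lemma 1.** The equilibrium of prosumer $m$ is as follows.

1. If $t\le\min(\alpha_m,\gamma_m)$, then $x_m=t$ and $q_m=\min(\alpha_m,\gamma_m)$. This is Mode 3.
2. If $t\ge\Delta+\min(\beta_m,\gamma_m)$, then $x_m=t-\Delta$ and $q_m=\min(\beta_m,\gamma_m)$. This is Mode 2.
3. Otherwise $x_m=q_m=\min\{\gamma_m,\ \alpha_m+\theta_m(t-\alpha_m)\}$. This is Mode 4 if $q_m=\gamma_m$, and Mode 1 if not.

*Proof.* The balance multiplier equals $w-ax_m$. The optimality conditions of (1) therefore read
$$t-\Delta\le x_m\le t,\qquad q_m=\min\{\gamma_m,\ \alpha_m+(a/c_m)(t-x_m)\},$$
where $q_m>x_m$ requires $x_m=t$, and $q_m<x_m$ requires $x_m=t-\Delta$. Cases 1 and 2 follow by substitution.

For case 3, $y=\alpha_m+\theta_m(t-\alpha_m)$ solves $y=\alpha_m+(a/c_m)(t-y)$. It satisfies $y\le t$ exactly when $t\ge\alpha_m$, and $y\ge t-\Delta$ exactly when $t\le\Delta+\beta_m$. Hence $\min(\gamma_m,y)$ meets all the conditions.

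Finally, $w^0=w^-+at+anX(t)$ is a continuous increasing bijection of $\mathbb R$, so every base price is covered. ∎

Let $\phi_2$ and $\phi_3$ be the fractions of prosumers in Modes 2 and 3, and let $\Theta=\frac1n\sum_{\text{Mode 1}}\theta_m$. Away from breakpoints,
$$\frac{dX}{dt}=\Theta+\phi_2+\phi_3,\qquad \frac{dP}{dt}=\Theta. \tag{3}$$
Thus $F$ is defined on all of $\mathbb R$. It is nondecreasing and 1-Lipschitz, with at most $3n$ breakpoints.

The next lemma goes in the opposite direction, from a function to a market.

**Lemma 2.** Let $1\le K\le n/100$ be an integer. There is a slope $s\in[a/250,1/200]$, depending only on $n,a,K$, with the following property. Suppose $u$ is continuous and piecewise linear, vanishes outside $[-1,1]$, has at most $K$ breakpoints, and has Lipschitz constant at most $s/(200K)$. Then some admissible L-ESM satisfies $4\le F\le35$ and
$$F(X)\ge5+sX+u(X)\quad\text{whenever }F(X)\le20 . \tag{4}$$
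Moreover, $F(X)=5+sX+u(X)$ for all $X\in[-1,1]$.

Appendix A contains the proof. In the construction, one group of generators saturates at the price where another group starts to respond. The difference between their cost coefficients sets the change of slope.

**Lemma 3.** For $\varepsilon\le1/2$, admissible L-ESMs can be assigned messages of
$$O\big(H_n(aL/\varepsilon)+L\log(1/\varepsilon)\big)$$
bits so that any two with the same message satisfy $\|F-\tilde F\|_\infty\le\varepsilon/2$.

Appendix B contains the proof.

## IV. Non-Iterative Clearing Algorithm and Its Optimality

Lemma 3 gives a compressed version of the procedure in [1].

> **Algorithm 1: Clearing from compressed best responses**
>
> 1. Each L-ESM sends its message from Lemma 3.
> 2. For each $i$, the U-ESM selects any admissible L-ESM with that message. Let $\tilde F_i$ be its best response.
> 3. The U-ESM solves (2) with $P_i=F_i(X_i)$ replaced by $|P_i-\tilde F_i(X_i)|\le\varepsilon/2$.

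**Proposition 1.** Under Assumption 1 and for $\varepsilon\le1/2$, Algorithm 1 returns an $\varepsilon$-clearing of every feasible instance. Its cost is $O\big(N[H_n(aL/\varepsilon)+L\log(1/\varepsilon)]\big)$.

*Proof.* Step 3 relaxes (2), and each of its feasible points satisfies $|P_i-F_i(X_i)|\le\varepsilon$. Its minimum is attained, because $\mathcal P$ is compact and the market constraints confine $P$ to a finite union of polyhedra. ∎

The main result limits what any other method can do.

**Proposition 2.** There are absolute constants $n_0,\varepsilon_0>0$ with the following property. Let $N\ge2$ be even, $n\ge n_0$, $0<a\le1/2$ and $0<\varepsilon\le\varepsilon_0a$. Then there is a radial AC feeder on which every protocol for weak $\varepsilon$-clearing of admissible L-ESMs costs
$$\Omega\big(N\,H_n(a/\varepsilon)\big)\ \text{bits}.$$
The feeder has depth two, positive impedances, and voltage limits $[0.93,1.07]$ p.u.

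Section V gives the proof.

**Proposition 3.** Under the conditions of Proposition 2, the least cost of $\varepsilon$-clearing, in the worst case over networks, is:

1. $\Theta\big(Nn\log(1+1/(n\sqrt\varepsilon))\big)$ for fixed $a$, with constants depending on $a$;
2. $\Theta\big(Nn\log(1/\varepsilon)\big)$ for $a=\Theta(1/n)$ and $\varepsilon\le n^{-4}$.

Algorithm 1 attains both orders.

*Proof.* Concavity gives $H_n(\lambda z)\le\sqrt\lambda\,H_n(z)$ for $\lambda\ge1$, and also $H_n(z)\ge\log_2(1+\sqrt z)$. With Propositions 1 and 2, these prove the first claim. In the second case $\sqrt{a/\varepsilon}/n=\Omega(\varepsilon^{-1/8})$, $aL\le1$ and $L=O(n)$. Both bounds are then of order $Nn\log(1/\varepsilon)$. ∎

**Remark 1.** Sending every breakpoint of [1] to accuracy of order $\varepsilon$ costs $O(n\log(1/\varepsilon))$ bits per L-ESM. In case 2, no method improves on this by more than a constant factor. In that case, an iteration that sends $O(\log(1/\varepsilon))$ bits per L-ESM per round needs $\Omega(n)$ rounds in the worst case, however it is tuned. At coarser tolerances compression does help, since $H_n(z)=O(\sqrt z)$ uniformly in $n$.

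**Remark 2.** For general $a$, the upper bound exceeds the lower bound by at most a factor $O(\sqrt L)$ plus an additive $O(NL\log(1/\varepsilon))$. We have not closed this gap.

## V. Worst-Case Study

### A. Setup

The feeder has $N/2$ laterals attached to the root. Each is a path from the root to a bus $A$ and on to a bus $B$, with one L-ESM at each of these two buses. The first branch has resistance and reactance $r$. The second is a short tie with resistance and reactance $\delta$. Reactive injections at $A$ and $B$ are zero. Current and substation limits are large enough never to bind.

**Lemma 4.** For $0<\rho\le0.01$ there are $r,\delta>0$ such that, for all $P\in[3,36]^N$:

1. if $P_A+P_B\le10-2\rho$ on every lateral, a feasible network state exists;
2. if $P_A+P_B\ge10-\rho$ on some lateral, none exists.

Appendix C contains the proof. No other property of the network is used below.

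Choose integers $k\le n/600$ and $d\ge10$, with $d$ even. Take $s$ from Lemma 2 with $K=6k$, and set
$$M=d^2,\quad R=d^3,\quad W=d^4,\quad \kappa=\frac{s}{1200k^2W(M+1)},\quad \rho=\frac{\kappa R}{80}.$$
We will choose $k$ and $d$ so that
$$2\cdot10^8\,k^2d^3\le a/\varepsilon . \tag{5}$$
Since $s\ge a/250$, this implies $\varepsilon\le\rho/4$.

**Cell data.** Each lateral has $k$ cells. In each cell, L-ESM $A$ holds a point $(x,y)$ and L-ESM $B$ holds a line $(\sigma,\tau)$. Draw $x,\sigma\in\{1,\dots,M\}$ and $\tau\in\{0,\dots,W-1\}$ uniformly and independently, and put
$$y=(\sigma x+\tau+z)\bmod W .$$
The independent offset $z$ is uniform on $\{1-R,\dots,0\}$ in an *ordinary* cell and on $\{1,\dots,R\}$ in a *planted* cell. Call the resulting laws $\mu_0$ and $\mu_1$. Both have uniform marginals.

Independently for each lateral $\ell$, let $J_\ell=0$ with probability $1/2$, and otherwise let $J_\ell$ be uniform on $\{1,\dots,k\}$. Cell $J_\ell$ is planted if $J_\ell\neq0$, and all other cells are ordinary. Given $J$, the cells are independent.

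**Markets.** Identify cell $j$ with the interval $[(j-1)/k,j/k]$, and mark equally spaced grid points $0,\dots,M+1$ on it. Define functions $U$ and $G$ on the grid as follows:

- $U$ equals $y$ at grid point $x$ if $y<W-R$, and all its other grid values are zero.
- $G$ equals $(\sigma i+\tau)\bmod W$ at grid point $i\in\{1,\dots,M\}$, and is zero at both ends.

Interpolate linearly, and extend both functions by zero outside $[0,1]$.

Since $\sigma(M-1)<W$, the line wraps around at most once. Each function therefore has at most $6k$ breakpoints. Its slopes are at most $Wk(M+1)$ in absolute value. So Lemma 2 applies to
$$u_A(X)=-\kappa U(X),\qquad u_B(X)=\kappa G(-X),$$
and we use the L-ESMs it provides. Each depends only on its owner's cell data.

If $y<W-R$, the value of $U-G$ at grid point $x$ is $z$ or $z-W$. It is $z$ when also $y\ge R$. At all remaining grid points, $U=0\le G$. Consequently,
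$$U-G\le R\ \text{ everywhere},\qquad U-G\le0\ \text{ outside the interior of the planted cell}. \tag{6}$$

### B. Feasibility and Planted Cells

An output *hits* a lateral if $\hat X_A$ lies in the interior of that lateral's planted cell.

**Lemma 5.** The random instance is feasible with probability at least $1/10$. Under (5), every weak $\varepsilon$-clearing hits at least a fraction $1/1000$ of the laterals.

*Proof.* Call a lateral *good* if it has a planted cell with $z>R/2$ and $R\le y<W-R$. Since $y$ is uniform and independent of $z$, this has probability $\frac14(1-2/d)\ge\frac15$. Hence, with probability at least $1/10$, at least a tenth of the laterals are good.

Suppose this event occurs. On a good lateral, put $X_A$ at the planted spike and $X_B=-X_A+18\rho/s$. Since $u_B$ is $(s/2)$-Lipschitz,
$$F_A(X_A)+F_B(X_B)\le10+27\rho-\kappa R/2\le10-2\rho .$$
On every other lateral, put $X_A=-2\rho/s$ and $X_B=0$, which gives total injection $10-2\rho$. Then $\sum_iX_i\ge0$. Decrease one coordinate until the sum is zero. No injection increases, so Lemma 4 gives feasibility.

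Now take a weak $\varepsilon$-clearing, and write $Z=\hat X_A+\hat X_B$ on a given lateral. Lemma 4 and $\varepsilon\le\rho/4$ give $F_A(\hat X_A)+F_B(\hat X_B)\le10-\rho/2$. Both terms are therefore below 20, and (4) yields
$$sZ+u_A(\hat X_A)+u_B(\hat X_B)\le-\rho/2 .$$
Because $|u_B(\hat X_B)-u_B(-\hat X_A)|\le s|Z|/2$, some $s'\in[s/2,3s/2]$ satisfies
$$s'Z\le-\rho/2+\kappa\,(U-G)(\hat X_A).$$
By (6), $Z\le160\rho/s$ on a lateral that is hit, and $Z\le-\rho/(3s)$ on any other.

The balance condition makes the average of $Z$ at least $-2\varepsilon\ge-\rho/(6s)$. The hit fraction $\lambda$ thus satisfies $160\lambda-(1-\lambda)/3\ge-1/6$, so $\lambda\ge1/962$. ∎

### C. Information Needed to Find the Planted Cells

Let $\Pi$ be the transcript of a protocol, including the public coins and those of the U-ESM. Let $\mathcal I$ be the mutual information, in nats, between $\Pi$ and all cell data. Given those coins, a protocol of cost $C$ has at most $2^C$ transcripts, so $\mathcal I\le C$.

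**Lemma 6.** For all sufficiently large $d$, the expected fraction of laterals hit by any protocol is at most
$$\frac1k+d^{-1/6}+15\sqrt{\frac{\mathcal I}{Nk\ln d}} .$$

Appendix D contains the proof.

### D. Proof of Proposition 2

By Lemma 5, a valid protocol has expected hit fraction at least $\frac1{10}\cdot\frac23\cdot\frac1{1000}$. Lemma 6 then provides absolute constants $k_0$ and $d_0$, with $d_0$ even, such that
$$C\ge\mathcal I=\Omega(Nk\ln d)$$
whenever $k\ge k_0$, $d\ge d_0$ and (5) holds.

Put $\zeta=\sqrt{a/(2\cdot10^8\varepsilon)}$ and
$$k=\min\big\{\lfloor n/600\rfloor,\ \lfloor\zeta/d_0^{3/2}\rfloor\big\}.$$
Let $d$ be the largest even integer not exceeding $(\zeta/k)^{2/3}$. Then (5) holds and $d\ge d_0$. Suitable $n_0$ and $\varepsilon_0$ ensure $k\ge k_0$.

If the second term attains the minimum, then $k\ln d=\Omega(\zeta)$. Otherwise $k\ln d=\Omega(n\ln(1+\zeta/n))$. In both cases $k\ln d=\Omega(H_n(a/\varepsilon))$. ∎

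**Remark 3.** The proof bounds $\mathcal I$ as well as $C$. On this distribution, a U-ESM that sees all messages and shared coins must learn $\Omega(NH_n(a/\varepsilon))$ bits about the prosumers' data. This statement does not cover schemes that use private channels or rely on computational secrecy.

## VI. Conclusion

This paper determines the order of the worst-case communication needed to clear a two-layer energy-sharing market with voltage constraints, in the two regimes of Proposition 3. In both, iteration and randomization save at most a constant factor over a single submission of compressed best responses. The obstruction already appears when pairs of communities share a voltage limit, and it does not depend on the U-ESM's objective.

The results have several limits. The constants are very large, so the bounds describe growth rates and give no numerical estimate for the IEEE 123-bus case. The hard instances have short ties, no reactive support, no L-ESM at the substation, and narrow feasibility margins. Algorithm 1 certifies the network limits for injections within $\varepsilon$ of the true ones, and we make no claim about its running time. The gap in Remark 2 remains open.

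## Appendix A: Proof of Lemma 2

Set $h=\lfloor n/(100K)\rfloor$, so that $n/200\le hK\le n/100$. Define
$$\theta_0=\frac a{3/4+a},\qquad s=\frac{hK\theta_0}{n-hK+hK\theta_0}.$$
Then $a/250\le s\le\theta_0/99\le1/200$. Since $a\le1/2$, each $\theta$ with $|\theta-\theta_0|\le\theta_0/6$ equals $a/(c+a)$ for some $c\in[1/2,1]$.

**Slopes.** Let $\xi_1<\dots<\xi_K$ be points of $[-1,1]$ that include the breakpoints of $u$. Put $\xi_0=-3$. Let $s_j$ be the slope of $sX+u(X)$ just to the right of $\xi_j$. Then $s_0=s_K=s$ and $|s_j-s|\le sh/n$. For $0\le j\le K$, define
$$\nu_j=n-hK-hj,\qquad r_j=\frac{s_j}{1-s_j},\qquad S_j=r_j\nu_j .$$
Note that $S_0=hK\theta_0$. For $j\ge1$, put $\theta_j=\theta_0+(S_j-S_{j-1})/h$. These values are admissible, because
$$|\theta_j-\theta_0|\le\frac nh|r_j-r_{j-1}|+r_{j-1}\le4s\le\frac{\theta_0}6 .$$
Also $S_j=h[(K-j)\theta_0+\theta_1+\dots+\theta_j]\le hK$, so $0.98n\le S_j+\nu_j\le n$.

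**Thresholds.** Put $t_0=-3$, and for $0\le j<K$ let
$$t_{j+1}=t_j+\frac{n(\xi_{j+1}-\xi_j)}{S_j+\nu_j}.$$
Then $t_1,\dots,t_K\in[-1,1.1]$. Use the following prosumers, all with $D_m=5$.

| Number | $\alpha$ | $\theta$ | $\gamma$ |
|---|---|---|---|
| $h$ for each $j=1,\dots,K$ | $-3$ | $\theta_0$ | $-3+\theta_0(t_j+3)$ |
| $h$ for each $j=1,\dots,K$ | $t_j$ | $\theta_j$ | $35$ |
| $n-2hK$ | $\alpha_*$ | $\theta_0$ | $35$ |

Choose $\alpha_*$ so that the average of all the $\alpha_m$ is $5-3s$. This gives $\alpha_*\in[4.9,5.2]$. The resulting parameters $b_m=50-c_m(\alpha_m+5)$ and $\bar p_m=\gamma_m+5$ satisfy Assumption 1.

**Response.** For $t\le-3$, Lemma 1 gives $X=t$ and $P=5-3s$, so (4) holds there.

Put $t_{K+1}=\alpha_*$. On $(t_j,t_{j+1})$, exactly $\nu_j$ prosumers are in Mode 3 and none is in Mode 2. The $\theta_m$ of those in Mode 1 sum to $S_j$. By (3), $F$ has slope $s_j$ there, and $X(t_j)=\xi_j$ for $j\le K$. Hence $F(X)=5+sX+u(X)$ on $[-3,X(\alpha_*)]$, and this interval contains $[-1,1]$.

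For $\alpha_*\le t\le\Delta-3$, nobody trades with the utility. Thus $F(X)=X$, whose slope exceeds $s$, and (4) persists. At $t=\Delta-3$ the last group is saturated, since $\theta_0(\Delta-3)>35$. From there on, $P\ge0.98\cdot35-0.02\cdot3>20$.

Finally, $5-3s\le F\le35$ everywhere. ∎

## Appendix B: Proof of Lemma 3

We first extend the classical square-root entropy bound for functions whose derivative has bounded variation [15], so that it accounts for the number of pieces.

**Claim.** Let $K,u\ge1$ be integers and fix $\delta>0$. Consider continuous piecewise linear functions $f$ on $[0,1]$ with $f(0)=0$, at most $K$ pieces, and $|f'(0)|+\operatorname{Var}(f')\le\delta u^2$. They have descriptions of $O(K\log(1+u/K))$ bits such that two functions with the same description differ by $O(\delta)$.

*Proof.* Scale so that $\delta u^2=1$. Separating the upward and downward jumps of $f'$ reduces the claim to convex $f$ with slopes in $[0,1]$. Put $h=\min(K,u)$ and $M=\lceil u^2/h\rceil$. Record $u$ and $h$, using $O(\log(1+u))$ bits.

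Complete the graph of $f'$ to a staircase from $(0,0)$ to $(1,1)$. It lies in a monotone chain of $2M-1$ grid squares of side $1/M$, with $O(K)$ turns. Record this chain. If $h=u$, this takes $O(u)$ bits. If $h=K$, specifying the set of turns takes $O(K\log(1+M/K))=O(K\log(1+u/K))$ bits.

The chain has area less than $2/M\le2h\delta$. Using only the chain, divide $[0,1]$ into $2h$ intervals, each lying under area at most $\delta$. Within one interval, the increments of two functions with this chain differ by at most $\delta$.

Record $\lfloor f/\delta\rfloor$ at the division points. Given the chain and the preceding value, each value has $O(1)$ possibilities, so this takes $O(h)$ bits. Equal records imply distance at most $2\delta$. Each of the three costs is $O(K\log(1+u/K))$. ∎

**Partition.** The fraction $\phi_3$ is nonincreasing in $t$, and $\phi_2$ is nondecreasing. Hence $\phi=\max(\phi_2,\phi_3)$ first falls and then rises. Cut the $t$-axis into $O(L)$ intervals, on each of which one of the following holds:

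- $\phi=1$, so that $F$ is constant;
- $\phi=0$, so that $F(X)=X$;
- $\psi/2<\phi\le\psi$ and $\phi<1$, where $\psi=2^{-i}$ and $0\le i<L$;
- $0<\phi\le\psi$, where $\psi=2^{-L}$.

Call intervals of the last two kinds *active*. The numbers $\min(\alpha_m,\gamma_m)$ and $\min(\beta_m,\gamma_m)$ lie in $[-40,80]$. Therefore the active lengths $T_j$ sum to at most 240, and $X$ and $P$ are bounded at all cut points.

We have $\Theta\le2a$, $\operatorname{Var}(\Theta)\le4a$ and $a\le2\psi$. On an active interval, (3) shows that $F$ has slope at most $4a/\psi$. For the last kind, this follows from $\psi\le a$ and $F'\le1$.

**Message.** Send the kind and level $\psi$ of each interval, together with $X$ and $P$ at the cut points to accuracy $\varepsilon$. This takes $O(L\log(1/\varepsilon))$ bits.

Rescale each active interval to $[0,1]$. The initial slope plus the slope variation is then $O(aT_j)$ for $P$ and $O(\psi T_j)$ for $X$. Subtract the initial values, and apply the Claim to $P$ with $\delta=\varepsilon$ and to $X$ with $\delta=\varepsilon\psi/a$. In both cases one can take $u_j\le1+O(\sqrt{aT_j/\varepsilon})$.

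The numbers of pieces $K_j$ sum to at most $3n+1$, and $\sum_j\sqrt{T_j}=O(\sqrt L)$. Concavity of the logarithm gives
$$\sum_jK_j\log(1+u_j/K_j)=O\big(L+H_n(aL/\varepsilon)\big).$$

**Accuracy.** Take two L-ESMs with the same message. Let $(X,P)$ lie on an active part of the first curve. Let $(\tilde X,\tilde P)$ be the point of the second curve with the same rescaled parameter. Then $|P-\tilde P|=O(\varepsilon)$ and $|X-\tilde X|=O(\varepsilon\psi/a)$.

Moreover, $X$ is within $O(\varepsilon)$ of the $X$-range of that part of the second curve. The slope of $\tilde F$ is at most $4a/\psi$ inside this range and at most 1 outside it. Hence $|F(X)-\tilde F(X)|=O(\varepsilon)$.

On the inactive parts, the two functions have equal slopes and their endpoints agree to $O(\varepsilon)$. Replacing $\varepsilon$ by a small constant multiple completes the proof. ∎

## Appendix C: Proof of Lemma 4

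Let $v$ denote squared voltage, with limits $\underline v=0.93^2$ and $\bar v=1.07^2$. Suppose branch $(i,j)$ delivers active power $p$ and reactive power $q$ at bus $j$. The branch-flow equations are equivalent to
$$l_{ij}=\frac{p^2+q^2}{v_j},\qquad v_i=v_j+2(r_{ij}p+x_{ij}q)+(r_{ij}^2+x_{ij}^2)\,l_{ij},$$
with sending-end flows $p+r_{ij}l_{ij}$ and $q+x_{ij}l_{ij}$.

Thus, for small $\delta\ge0$, the state of a lateral is a continuous function of $(v_B,P_A,P_B,\delta)$. This includes the root voltage $v_0$, which must equal 1. At $\delta=0$ we have $v_A=v_B$ and
$$v_0=V(v_B,y):=v_B-2y+\frac{2y^2}{v_B},\qquad y=rn(P_A+P_B).$$

The quadratic equation $V(\bar v,y)=1$ has roots $\bar y=0.0777\ldots$ and $1.067\ldots$. Choose $r$ so that $rn(10-3\rho/2)=\bar y$. Then $0<y<0.6$ for all injections under consideration. For such $y$, the function $V(\cdot,y)$ increases on $[\underline v,\bar v]$, and $V(\underline v,y)<1$.

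If $P_A+P_B\ge10-\rho$, then $V<1$ on the whole voltage range. If $P_A+P_B\le10-2\rho$, then $V-1$ changes sign on a closed subinterval of $(\underline v,\bar v)$. By compactness, both statements hold with uniform margins, so they persist for small $\delta>0$.

In the first case no feasible state exists. In the second, the intermediate value theorem gives a state with $v_0=1$ and with $v_A$ and $v_B$ inside their limits. The laterals are independent, because the root voltage is fixed. ∎

## Appendix D: Proof of Lemma 6

Step 1 adapts the Fourier argument of [9], [10] to a cyclic range. Steps 2 and 3 give a direct version, for our search problem, of the passage from discrepancy to information [11]–[14]. Write $\mathbb E_0$ and $\mathbb E_1$ for expectations under $\mu_0$ and $\mu_1$. Norms of functions are $L^2$ norms under the uniform marginals. Put $\eta=d^{-1/3}$ and $\Lambda=\ln(1/\eta)$, and assume $\Lambda\ge1$.

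**Step 1: A spectral estimate.** We show that for large $d$, all real functions $f(x,y)$ and $g(\sigma,\tau)$ satisfy
$$|\mathbb E_1fg-\mathbb E_0fg|\le\eta\,\|f\|\,\|g\| . \tag{7}$$

Write $e(t)=e^{2\pi it}$. Expand $f$ in $y$ and $g$ in $\tau$ over the frequencies $\omega\in W^{-1}\mathbb Z\cap(-\frac12,\frac12]$. Averaging over $\tau$ matches the frequencies. By Parseval's identity and the Cauchy–Schwarz inequality, the left side of (7) is at most
$$\max_\omega\frac{|\chi(\omega)|\,\|E_\omega\|_{\rm op}}{M}\,\|f\|\,\|g\| .$$
Here $E_\omega$ is the $M\times M$ matrix with entries $e(\omega\sigma x)$, and
$$\chi(\omega)=\frac{1-e(-\omega R)}R\sum_{z=1}^Re(\omega z),\qquad |\chi(\omega)|\le\min\Big\{2,\ 2\pi R|\omega|,\ \frac1{R|\omega|}\Big\}.$$

The frequency $\omega=0$ contributes nothing. If $|\omega|>1/(2M)$, the bound $\|E_\omega\|_{\rm op}\le M$ makes the ratio at most $2M/R=2/d$.

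If $0<|\omega|\le1/(2M)$, an entry of $E_\omega^*E_\omega$ at distance $j\ge1$ from the diagonal is a geometric sum of modulus at most $1/(2|\omega|j)$. Summing a row gives $\|E_\omega\|_{\rm op}^2\le M+(1+\ln M)/|\omega|$. Since $|\chi|^2\le\min\{4,4\pi R|\omega|\}$, the squared ratio is at most
$$\frac4{d^2}+\frac{4\pi(1+2\ln d)}d .$$
For large $d$ this is below $\eta^2$, which proves (7).

**Step 2: One cell.** Write $A$ for the point and $B$ for the line. Let $f,g\ge0$, put $Z_i=\mathbb E_ifg$, and assume $Z_0>0$. Define the law $\nu=\mu_0fg/Z_0$ and
$$I=\mathbb E_\nu\ln\frac{\nu(A|B)}{\mu_0(A|B)}+\mathbb E_\nu\ln\frac{\nu(B|A)}{\mu_0(B|A)} .$$
We claim that
$$Z_1/Z_0\ge1-\sqrt\eta-3\sqrt{I/\Lambda}. \tag{8}$$

Let $\bar f(B)=\mathbb E_0[f|B]$ and $\bar g(A)=\mathbb E_0[g|A]$. The two likelihood ratios in $I$ are $f/\bar f$ and $g/\bar g$.

Any likelihood ratio $\varrho$ of $\nu$, with divergence $D=\mathbb E_\nu\ln\varrho$, satisfies
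$$\mathbb E_\nu|\ln\varrho|\le D+2\,\mathbb E_\nu(1/\varrho-1)_+\le D+\sqrt{2D}$$
by Pinsker's inequality. On the supports of the marginals of $\nu$, define $\varphi(A)=\ln(\bar g/f)$ and $\psi(B)=\ln(g/\bar f)$. Then $\psi-\varphi$ is the sum of the two log-likelihood ratios, so
$$\mathbb E_\nu|\psi-\varphi|\le I+2\sqrt I .$$

Partition $\mathbb R$ into intervals $Q_i=[o_i,o_i+\Lambda)$ with a uniformly random offset. For some offset, $\varphi$ and $\psi$ lie in different intervals with $\nu$-probability at most
$$\min\{1,(I+2\sqrt I)/\Lambda\}\le3\sqrt{I/\Lambda}.$$

Fix that offset. Put $f_i=f\,\mathbf 1[\varphi\in Q_i]$ and $g_i=g\,\mathbf 1[\psi\in Q_i]$, both zero off the supports above. The identities $f^2=f\bar ge^{-\varphi}$ and $g^2=g\bar fe^{\psi}$ give
$$\|f_i\|^2\le e^{-o_i}Z_0\,\nu(\varphi\in Q_i),\qquad \|g_i\|^2\le e^{o_i+\Lambda}Z_0\,\nu(\psi\in Q_i).$$
Hence $\sum_i\|f_i\|\|g_i\|\le Z_0/\sqrt\eta$. By nonnegativity and (7),
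$$Z_1\ge\sum_i\mathbb E_1f_ig_i\ge\sum_i\mathbb E_0f_ig_i-\sqrt\eta\,Z_0\ge\big(1-3\sqrt{I/\Lambda}-\sqrt\eta\big)Z_0 .$$
This proves (8).

**Step 3: All cells.** Condition on $J$ and order the cells of all laterals. Let $(A_e,B_e)$ be the data of cell $e$. Put $T_e=(A_{<e},B_{>e})$ and
$$I_e(J)=I(A_e;\Pi\,|\,B_e,T_e)+I(B_e;\Pi\,|\,A_e,T_e).$$
Let $\mathbf A$ and $\mathbf B$ collect all points and all lines. By independence of the cells, the first term is at most $I(A_e;\Pi\,|\,A_{<e},\mathbf B)$. By the chain rule, these quantities sum to $I(\mathbf A;\Pi\,|\,\mathbf B)\le I(\mathbf A,\mathbf B;\Pi)$. The second terms are symmetric. Since $\Pi$ depends on $J$ only through the cell data, averaging over $J$ gives
$$\mathbb E_J\sum_eI_e(J)\le2\mathcal I . \tag{9}$$

Now fix $J$ with $J_\ell=0$, and let $e=(\ell,j)$. The probability of a transcript is a function of $\mathbf A$ times a function of $\mathbf B$. Given $T_e$, the variables $A_{>e}$, $B_{<e}$ and $(A_e,B_e)$ are independent. Therefore
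$$\Pr[\Pi=\pi\mid T_e,A_e,B_e]=f(A_e)\,g(B_e)$$
for nonnegative $f,g$ that depend on $(T_e,\pi)$. These functions, and the law of $T_e$, are unchanged if cell $e$ is planted.

Planting cell $e$ thus multiplies the probability of $(T_e,\pi)$ by $Z_1/Z_0$ whenever $Z_0>0$. Without the plant, the posterior law of the cell is $\nu$, and the mean of $I$ over $(T_e,\Pi)$ is $I_e(J)$. By (8) and Jensen's inequality, changing $J_\ell$ from $0$ to $j$ moves the law of $\Pi$ by total variation at most
$$\mathbb E\,(1-Z_1/Z_0)_+\le\sqrt\eta+3\sqrt{I_e(J)/\Lambda}.$$

The output is a function of $\Pi$, and $\hat X_A$ lies in the interior of at most one cell. Hence
$$\Pr[\ell\text{ is hit}]\le\frac1k+\sqrt\eta+\frac3k\sum_{j=1}^k\mathbb E\Big[\sqrt{I_{(\ell,j)}(J)/\Lambda}\ \Big|\ J_\ell=0\Big].$$
Since $\Pr[J_\ell=0]=1/2$, (9) shows that the average of $\mathbb E[I_{(\ell,j)}\mid J_\ell=0]$ over the $Nk/2$ cells is at most $8\mathcal I/(Nk)$. Average over $\ell$, apply Jensen's inequality, and substitute $\Lambda=\frac13\ln d$. The lemma follows because $3\sqrt{24}<15$. ∎
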